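# Importance Weights versus Bellman Backups in Batch Reinforcement Learning: A Computational Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch reinforcement learning with a realizable $Q^\star$ is statistically easy once a helper class supplies either Bellman backups or importance weights. The corresponding estimators, however, are non-convex even for linear classes. We show that the two helpers differ computationally. Suppose the data cover every greedy policy, and also that policy followed by a switch to the optimal one. With importance weights, we learn over any convex value class at rate $\tilde O(n^{-1/2})$, using polynomially many regressions and linear maximizations. No Bellman closedness, action gap or regularization is needed. With Bellman backups under the same coverage, learning is NP-hard, even for linear classes and constant concentrability. If the switch is not covered, learning is NP-hard even when both helpers are given.

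## 1 Introduction

Fitted Q-Iteration (FQI) reduces batch reinforcement learning (RL) to regression, provided the value class $\mathcal Q$ is closed under the Bellman update. Xie and Jiang [2020] analyze two minimax alternatives that need only $Q^\star\in\mathcal Q$ and a *helper class*. For MSBO, the helper $\mathcal F$ contains the backups of $\mathcal Q$. For MABO, the helper $\mathcal W$ represents the importance weights of the greedy policies. Their comparison is statistical, and it leaves three questions.

**(A) Computation without Closedness** Closedness can be destroyed by enlarging a class, whereas helper assumptions cannot. This advantage is of limited use if the estimators cannot be computed, and the maximum over actions makes both objectives non-convex. *Can a helper class replace closedness in an efficient algorithm?*

**(B) Implicit versus Explicit Correction** The two algorithms have nearly identical sample complexities, although one models values and the other models distributions. *Is either kind of knowledge fundamentally more useful?*

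**(C) The Price of Weaker Coverage** The minimax guarantees need coverage of stationary greedy policies only. Analyses of FQI also cover policies that change over time. *Is this saving free?*

We answer all three. A short inequality (Section 4) shows that a bad greedy policy yields a *linear* functional separating its value function from $Q^\star$. Importance weights let us estimate this functional, which gives an efficient algorithm and answers (A) (Section 5). The algorithm needs weights for one switch of policy, which in episodic problems with per-step classes is no additional assumption.

We then prove that backups cannot replace the weights and that the switch cannot be dropped, unless NP = RP (Section 6). This answers (B) and (C).

**Table 1.** Complexity of learning with a linear class containing $Q^\star$. Every entry has polynomial sample complexity. A weight helper must represent the distributions in its row. "Efficient" is relative to the oracles of Section 2.2, and means polynomial time for linear helpers.

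| Distributions covered | Backup helper $\mathcal F$ | Weight helper $\mathcal W$ |
|---|---|---|
| Greedy policies [Xie and Jiang, 2020] | NP-hard (Thm. 3a) | NP-hard (Thm. 3a) |
| Greedy policies, with and without a switch to $\pi^\star$ | **NP-hard** (Thm. 3b) | **Efficient** (Thm. 2) |

## 2 Preliminaries

### 2.1 Markov Decision Processes

The MDP has finite but arbitrarily large state space $\mathcal S$, finite action space $\mathcal A$, discount $\gamma$, and a known initial state $s_0$. Rewards are deterministic and lie in $[0,1-\gamma]$, so the return $J(\pi)$ lies in $[0,1]$.

Let $V_Q(s)=\max_aQ(s,a)$ and $(\mathcal TQ)(s,a)=\mathbb E[r+\gamma V_Q(s')\mid s,a]$. Let $\pi_Q$ be the greedy policy of $Q$ under a fixed tie-breaking order, and put $\pi^\star=\pi_{Q^\star}$. We abbreviate $Q(s,\pi(s))$ as $Q(s,\pi)$.

Write $d_\pi$ for the normalized discounted occupancy of $\pi$, and also for its state marginal. The performance difference lemma [Kakade and Langford, 2002] states that

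$$(1-\gamma)\big(J(\pi^\star)-J(\pi)\big)=\mathbb E_{s\sim d_\pi}[V^\star(s)-Q^\star(s,\pi)].\tag{1}$$

For a state distribution $\nu$, let $d^\star_\nu$ be the normalized discounted occupancy of $\pi^\star$ started from $\nu$. For $\nu=d_\pi$ we write $d_\pi^\star$ and call it the *switching occupancy* of $\pi$.

### 2.2 Batch Value-Function Approximation

**Setup** The dataset $\mathcal D$ consists of $n$ i.i.d. transitions $(s,a,r,s')$ with $(s,a)\sim\mu$. The distribution $\mu$ is unknown and need not have full support. A distribution $d$ is *$C$-covered* if $d\le C\mu$, and its *weight* is $d/\mu$. We write $w_\pi=d_\pi/\mu$. Membership of a weight or a backup in a class is understood $\mu$-almost everywhere.

The value class is $\mathcal Q\subset[0,1]^{\mathcal S\times\mathcal A}$, and $\Pi_{\mathcal Q}=\{\pi_Q:Q\in\mathcal Q\}$. With $\mathbb E_{\mathcal D}$ the sample mean, define

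$$\mathcal L_{\mathcal D}(Q,w)=\mathbb E_{\mathcal D}\big[w(s,a)\,(r+\gamma V_Q(s')-Q(s,a))\big].$$

MABO minimizes $\max_{w\in\mathcal W}|\mathcal L_{\mathcal D}(Q,w)|$ over $\mathcal Q$.

**Dimension** Given $C\ge1$, the classes have *dimension* $D\ge1$ if two conditions hold for all $N\ge1$ and $\epsilon\in(0,1)$:

- On any $N$ state-action pairs, $\mathcal Q$ and the helper have $\ell_\infty$ $\epsilon$-covers of size at most $(2NC/\epsilon)^D$.
- On any $N$ states, $\Pi_{\mathcal Q}$ has at most $(2N|\mathcal A|)^D$ distinct restrictions.

Linear classes with $d$ features in total have $D=O(d)$.

**Oracles** Let $X$ be the set of pairs $(s,a)$ whose state is $s_0$ or occurs in $\mathcal D$, so $|X|\le(2n+1)|\mathcal A|$. *Regression* on a class $\mathcal G$ maps $z\in\mathbb R^X$ to

$$\mathrm{Proj}_{\mathcal G}(z)\in\arg\min_{g\in\mathcal G}\sum_{x\in X}(g(x)-z(x))^2.$$

*Linear maximization* returns $\arg\max_{w\in\mathcal W}\mathcal L_{\mathcal D}(Q,w)$ for a fixed $Q$. MABO needs this operation merely to evaluate its objective. For linear classes parameterized by explicit polytopes, these oracles are convex quadratic and linear programs.

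The symbol $c$ denotes absolute constants that may change from line to line.

## 3 Related Work

**Efficient Methods under Closedness** FQI is the standard example [Chen and Jiang, 2019]. Golowich and Moitra [2024] handle linear, nearly closed classes under single-policy coverage. Xi and Xie [2026] determine the horizon dependence of FQI and MSBO under closedness. We do not assume closedness.

**Linear Programming** Minimizing a value function subject to $Q\ge\mathcal TQ$ is classical [de Farias and Van Roy, 2003]. Desai et al. [2012] penalize violations under the optimal policy's occupancy. The difficulty in batch RL is to extract a policy from the solution. Existing solutions assume one of the following:

- realizability of a regularized problem [Zhan et al., 2022];
- a gap, margin or completeness condition [Chen and Jiang, 2022; Ozdaglar et al., 2023; Uehara et al., 2023];
- realizability of every policy's value function [Zhu et al., 2023];
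- an additional covering distribution [Mao, 2023].

Mao's work is the closest to ours. We are given no covering distribution, and instead estimate a new objective in each round. Running a no-regret learner on its own state distribution is an idea of Ross et al. [2011].

**Estimating Weights** Van der Laan and Kallus [2026] estimate $w_\pi$ from realizability alone, for convex classes of log-weights, using the contraction of the adjoint Bellman operator in relative entropy. Our subroutine adapts their idea to convex classes of weights that may vanish.

**Hardness** Kane et al. [2022] prove that RL with linear $Q^\star$ is hard when the learner must explore. Our learner is given covering data and helpers. Dann et al. [2018] show that OLIVE, the online relative of MABO, is hard to implement, whereas our results apply to all learners.

We borrow hidden subsets of states from the statistical lower bound of Foster et al. [2022]. Near-ties between actions are a known obstacle under partial coverage [Chen and Jiang, 2022; Mao, 2023], where Liu et al. [2026] prove a statistical lower bound. Our instances are statistically easy.

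## 4 A Linear Certificate of Suboptimality

**Lemma 1.** *For any $Q\in\mathbb R^{\mathcal S\times\mathcal A}$, its greedy policy $\pi$, and any state distribution $\nu$,*

$$(1-\gamma)\,\mathbb E_\nu[(Q-Q^\star)(s,\pi)]+\mathbb E_{d_\nu^\star}[\mathcal TQ-Q]\;\ge\;(1-\gamma)\,\mathbb E_\nu[V^\star(s)-Q^\star(s,\pi)].$$

*For $\nu=d_\pi$, the right side equals $(1-\gamma)^2(J(\pi^\star)-J(\pi))$.*

*Proof.* Bound the maximum in $\mathcal T$ from below by the action of $\pi^\star$, and telescope as in Xie and Jiang [2020, Lemma 1]:

$$\mathbb E_{d^\star_\nu}[\mathcal TQ-Q]\ge\mathbb E_{d^\star_\nu}[r+\gamma Q(s',\pi^\star)-Q(s,a)]=(1-\gamma)\,\mathbb E_\nu[V^\star(s)-Q(s,\pi^\star)].$$

Since $Q(s,\pi^\star)\le Q(s,\pi)$, the inequality follows. The last claim is (1). ∎

The lemma uses only the convex side of the Bellman equation. The other side, which makes MABO non-convex, is replaced by a term that lowers $Q$ on the states its own policy visits.

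## 5 Online Average Bellman Optimization (OABO)

**Assumption W.**

1. $\mathcal Q$ is closed and convex, and contains $Q^\star$.
2. Every $w\in\mathcal W$ satisfies $0\le w\le C$ and $\mathbb E_\mu[w^2]\le C$. For each $\pi\in\Pi_{\mathcal Q}$, a known closed convex subset $\mathcal W_\pi\subset\mathcal W$ contains $w_\pi$. If $\mathcal W$ is closed and convex, one can take $\mathcal W_\pi=\mathcal W$.
3. For each $\pi\in\Pi_{\mathcal Q}$, the weight of $d_\pi^\star$ exists and lies in the convex hull of $\mathcal W$.

Set $T=\lceil16n^4C^4|X|\rceil$ and $\lambda=1/(16n^3C^2)$. We have not optimized these choices. All gradients are taken in $\mathbb R^X$.

**Subroutine Weights($\pi$).** Write $x=(s,a)$, $x'=(s',\pi(s'))$, $x_0=(s_0,\pi(s_0))$ and $\tilde v=v+1/n$. For $v\in\mathcal W_\pi$, define the linear functional

$$\ell_v(u)=\mathbb E_{\mathcal D}[u(x)]-(1-\gamma)\frac{u(x_0)}{\tilde v(x_0)}-\gamma\,\mathbb E_{\mathcal D}\Big[\tilde v(x)\frac{u(x')}{\tilde v(x')}\Big].$$

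Starting from any $v_1\in\mathcal W_\pi$, iterate $v_{j+1}=\mathrm{Proj}_{\mathcal W_\pi}(v_j-\lambda\nabla\ell_{v_j})$. Return the average of $v_1,\dots,v_T$.

**OABO.** Start from any $Q_1\in\mathcal Q$. For $t=1,\dots,T$:

1. Set $\pi_t=\pi_{Q_t}$ and $\bar w_t=\text{Weights}(\pi_t)$.
2. Compute $w_t\in\arg\max_{w\in\mathcal W}\mathcal L_{\mathcal D}(Q_t,w)$.
3. Set $Q_{t+1}=\mathrm{Proj}_{\mathcal Q}(Q_t-\lambda\nabla L_t)$, where $L_t$ is the affine functional

$$L_t(Q)=(1-\gamma)\,\mathbb E_{\mathcal D}[\bar w_tQ]+\mathbb E_{\mathcal D}\big[w_t(s,a)\,(r+\gamma Q(s',\pi_t)-Q(s,a))\big].\tag{2}$$

Output the policy $\hat\pi=\pi_t$ with the largest value of $\mathbb E_{\mathcal D}[\bar w_t\,r]$.

**Theorem 2 (Efficient learning with weights).** *OABO makes $\mathrm{poly}(n,C,|\mathcal A|)$ oracle calls. Under Assumption W, with probability at least $1-\delta$,*

$$J(\pi^\star)-J(\hat\pi)\le\frac{c\sqrt\kappa}{(1-\gamma)^2},$$

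*where*

$$\kappa=\frac{C\,\iota\,\ln(2nC)}{n},\qquad\iota=D\ln(2nC|\mathcal A|)+\ln\frac1\delta.$$

We discuss the assumptions and the rate, and then sketch the proof. The full proof is in Appendix A.

### 5.1 When the Switch Is Free

**Episodic Problems** Suppose states are arranged in at most $1/(1-\gamma)$ layers, followed by a terminal state whose value is known. Suppose $\mathcal Q$ and $\mathcal W$ are products of per-layer classes, and each per-layer weight class contains $0$.

Let $\pi^h$ follow $\pi$ before step $h$ and $\pi^\star$ from then on. This policy belongs to $\Pi_{\mathcal Q}$. Away from the terminal state,

$$d_\pi^\star=(1-\gamma)\sum_h\mathbf 1[\text{layer}\ge h]\;d_{\pi^h}.$$

The proof uses condition 3 only to average Bellman errors, which vanish at the terminal state. Here, therefore, condition 2 already provides what is needed: the weights of the greedy policies, as in MABO.

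**Low-rank MDPs** Suppose the transition matrix has rank $k$, and the per-step distributions of all policies are $C$-covered. The state marginals of $d_\pi$ and $d_\pi^\star$ lie in a common space of dimension at most $k+1$.

Following the low-rank construction of Xie and Jiang [2020], let $\mathcal W_\pi$ consist of the functions $\nu(s)\mathbf 1[a=\pi(s)]/\mu(s,a)$ that are bounded by $C$, where $\nu$ is a distribution in that space. Their union satisfies conditions 2 and 3. In this case linear maximization includes a cost-sensitive classification problem, so efficiency is relative to that oracle.

### 5.2 Rate and Running Time

A policy with loss $\epsilon$ requires $\tilde O\big(CD/((1-\gamma)^4\epsilon^2)\big)$ transitions. This is the rate that FQI attains under closedness. The loss bound has one more horizon factor than that of MABO.

For linear classes over explicit polytopes, the algorithm runs in polynomial time. Solving the convex programs to inverse-polynomial accuracy suffices, because the proof uses the projections only through a regret bound.

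### 5.3 Proof Sketch

Both loops are online gradient descent. In the inner loop, $\ell_v(v-w_\pi)$ is at least $1-\gamma$ times a relative entropy between $w_\pi$ and $v$, up to sampling error. Small regret therefore gives $\bar w_t\approx w_{\pi_t}$.

In the outer loop, Lemma 1 then shows that $L_t(Q_t)-L_t(Q^\star)$ is at least $(1-\gamma)^2$ times the loss of $\pi_t$, again up to sampling error. Small regret gives a good iterate, and the estimated weights identify it.

## 6 Computational Lower Bounds

A learner receives a description of the classes, with efficiently computable features, and polynomially many transitions. It outputs an efficiently executable policy, which may be randomized and history-dependent.

**Theorem 3 (Hardness).** *There are two families of problems, indexed by a size $M$, with these common properties:*

- *The horizon is $1/(1-\gamma)=10M$, and there are at most five actions.*
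- *$\mathcal Q$ and $\mathcal F$ are linear classes with $O(M)$ parameters ranging over boxes.*
- *$Q^\star\in\mathcal Q$, and $\mathcal TQ\in\mathcal F$ for every $Q\in\mathcal Q$.*
- *For every $\pi\in\Pi_{\mathcal Q}$, the occupancy $d_\pi$ is $O(1)$-covered.*

*In addition:*

*(a) In the first family, a given nonnegative, $O(1)$-bounded linear class $\mathcal W$ with $O(M)$ parameters contains $w_\pi$ for every $\pi\in\Pi_{\mathcal Q}$.*

*(b) In the second family, $d_\pi^\star$ is $O(1)$-covered for every $\pi\in\Pi_{\mathcal Q}$.*

*Unless NP = RP, on neither family does a $\mathrm{poly}(M)$-time learner achieve expected loss at most $1/500$.*

MSBO solves both families from polynomially many samples, and MABO solves the first. Part (a) shows that condition 3 cannot be removed from Theorem 2. Part (b) has the same coverage as Theorem 2 and differs only in the helper.

### 6.1 Proof Sketch

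The first action chooses between two formulas, exactly one of which is satisfiable. Both choices have almost the same optimal value. On the unsatisfiable side, however, that value can be collected only by guessing a bit that the data do not reveal.

The data can be simulated without knowing which side is which. The main task is to keep the covered policies away from the hidden bit. In (a), a chain of clause states lets a greedy policy through only if its parameter encodes a satisfying assignment.

In (b), policies that switch to $\pi^\star$ must be kept away as well. We use a ladder whose action gaps grow geometrically from $2^{-M}$ to a constant. Its entrance has the same value as a harmless state under *every* $Q\in\mathcal Q$. Backups therefore do not reveal whether the ladder is reachable, whereas weights would. Appendix B gives the details.

## 7 Further Comparisons and Discussions

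### 7.1 When Backups Suffice

OABO uses weights to detect violations of $Q\ge\mathcal TQ$ and to locate reachable states. Backups can do the first job. The second is unnecessary if a switch to $\pi^\star$ is covered from the data distribution itself.

**Proposition 4.** *Suppose $\mathcal Q$ is closed and convex, $Q^\star\in\mathcal Q$, and $\mathcal T\mathcal Q\subset\mathcal F\subset[0,1]^{\mathcal S\times\mathcal A}$. Let $\nu$ be the state marginal of $\mu$. Suppose $d_\nu^\star$ and all $d_\pi$, $\pi\in\Pi_{\mathcal Q}$, are $C$-covered. Then polynomially many least-squares fits on $\mathcal Q$ and $\mathcal F$ produce greedy policies whose average loss is, with probability at least $1-\delta$, at most*

$$\frac{c\,C^2}{(1-\gamma)^2}\sqrt{\frac\iota n}.$$

This is a regression-based version of the penalized programs of Desai et al. [2012] and Mao [2023]. It applies when $\mu$ is the occupancy of a logging policy and the per-step distributions of all policies are covered.

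### 7.2 Limitations

Theorem 2 needs convexity and is quadratic in the horizon. We do not know whether the linear dependence of MABO can be attained efficiently.

The hard instances use near-ties and do not cover all policies. The complexity of learning with backups under all-policy coverage, for an arbitrary $\mu$, is not settled here.

## 8 Conclusions

Backups and importance weights each make $Q^\star$ approximation statistically possible, but they are not interchangeable computationally. When one switch of policy is covered, weights give an efficient algorithm and backups leave an NP-hard problem. When only stationary greedy policies are covered, the problem is hard with both.

## References

- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*, 2022.
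- C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.
- D. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- V. Desai, V. Farias, and C. Moallemi. Approximate dynamic programming via a smoothed linear program. *Operations Research*, 2012.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.
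- H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with Q*-approximation and partial coverage. arXiv:2602.12107, 2026.
- C. Mao. Offline reinforcement learning with additional covering distributions. arXiv:2305.12679, 2023.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- A. Ozdaglar, S. Pattathil, J. Zhang, and K. Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. *ICML*, 2023.
- S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.
- A. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 1979.
- M. Uehara, N. Kallus, J. Lee, and W. Sun. Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*, 2023.
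- L. van der Laan and N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375, 2026.
- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie and N. Jiang. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. arXiv:2003.03924, 2020.
- W. Zhan, B. Huang, A. Huang, N. Jiang, and J. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
- H. Zhu, P. Rashidinejad, and J. Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. *NeurIPS*, 2023.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Detailed Proofs of the Upper Bounds

Put $\Lambda=\ln(2nC)$, so that $\kappa=C\Lambda\iota/n$. We may assume $n\ge16$. For Theorem 2 we may also assume $\sqrt\kappa\le(1-\gamma)^2$, since otherwise the bound is trivial.

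### A.1 Regret and Concentration

Consider projected gradient descent with step $\lambda$ on a closed convex set of diameter at most $B$. For arbitrary affine losses with gradient norms at most $G$, its average regret is at most $B^2/(2\lambda T)+\lambda G^2/2$ [Zinkevich, 2003]. This bound is deterministic, so the losses may depend on the current iterate.

In both loops we can take $B=C\sqrt{|X|}$ and $G=4nC$. Hence **both loops have average regret at most $1/n$.**

We also use Maurer and Pontil [2009, Theorem 6]. Let a $[0,1]$-valued class have $\ell_\infty$ covers of radius $1/n$ and size $\mathcal N$ on every $2n$ points, and put $l=\ln(10\mathcal N/\delta)$. Then, with probability at least $1-\delta$, every member $g$ satisfies

$$\mathbb Eg-\mathbb E_{\mathcal D}g\le\sqrt{18\,\widehat{\mathrm{Var}}(g)\,l/n}+15l/(n-1),$$

where $\widehat{\mathrm{Var}}$ is the sample variance.

Now take a class with $|g|\le b$ and $l=O(\iota)$. Apply this result to affine rescalings of $\pm g$ and $\pm g^2$. The latter gives $\mathbb E_{\mathcal D}g^2\le2\mathbb Eg^2+cb^2\iota/n$. Consequently, uniformly over the class,

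$$|\mathbb E_{\mathcal D}g-\mathbb Eg|\le c\sqrt{\mathbb Eg^2\cdot\iota/n}+cb\,\iota/n.\tag{3}$$

For $w,v\in\mathcal W$, define

$$f=\ln(\tilde w/\tilde v),\qquad k=\tilde wf-\tilde w+\tilde v.$$

These satisfy $|f|\le\Lambda$ and $0\le k\le cC\Lambda$. We apply (3) to the following functions, indexed by $w,v\in\mathcal W$, $Q\in\mathcal Q$ and $\pi\in\Pi_{\mathcal Q}$:

$$w,\quad\frac{wr}{1-\gamma},\quad w(Q-Q^\star),\quad w(r+\gamma V_Q(s')-Q),\quad w\,(\gamma f(x')-f(x)),\quad k.$$

Once the actions of $\pi$ are fixed, each is $\mathrm{poly}(nC)$-Lipschitz in the values of $w,v,Q$ at no more than $|\mathcal A|+1$ pairs. The dimension bound therefore gives $l=O(\iota)$.

Fix an event of probability at least $1-\delta$ on which (3) holds for all six classes. On this event, the first four deviate from their means by at most $c\sqrt\kappa$.

### A.2 Estimating the Weights

**Lemma 5.** *On this event, for every $\pi\in\Pi_{\mathcal Q}$, the output $\bar w$ of Weights($\pi$) satisfies*

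$$\mathbb E_{\mathcal D}|\bar w-w_\pi|\le c\sqrt\kappa/(1-\gamma).$$

*Proof.* Fix $v\in\mathcal W_\pi$, let $w=w_\pi$, and define $f,k$ as above. By linearity, $\ell_v(v-w)=\ell_v(\tilde v)-\ell_v(\tilde w)$. Substituting $\tilde v=\tilde we^{-f}$ gives

$$\ell_v(v-w)=(1-\gamma)(\mathbb E_{\mathcal D}\tilde v-1)-\mathbb E_{\mathcal D}\tilde w+(1-\gamma)e^{f(x_0)}+\gamma\,\mathbb E_{\mathcal D}\big[\tilde w(x)e^{f(x')-f(x)}\big].$$

Apply $e^z\ge1+z$ to both exponentials and collect terms:

$$\ell_v(v-w)\ge(1-\gamma)\,\mathbb E_{\mathcal D}k+Z-2\Lambda/n,\tag{4}$$

where

$$Z=(1-\gamma)f(x_0)+\mathbb E_{\mathcal D}\big[w(x)(\gamma f(x')-f(x))\big].$$

The term $2\Lambda/n$ accounts for replacing $\tilde w$ by $w$ in $Z$.

Every function $g$ satisfies the flow equation

$$\mathbb E_{d_\pi}g(x)=(1-\gamma)g(x_0)+\gamma\,\mathbb E_{d_\pi}g(x').$$

With $g=f$, it shows that the population version of $Z$ is zero. With $g=f^2$, it gives

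$$\mathbb E_\mu\big[w^2(\gamma f(x')-f(x))^2\big]\le4C\,\mathbb E_{d_\pi}f^2.$$

Since $e^{-z}-1+z\ge z^2/(2+|z|)$, we have $\tilde wf^2\le(2+\Lambda)k$. Applying (3) to $k$, with $k^2\le cC\Lambda k$, gives $\mathbb E_\mu k\le2\mathbb E_{\mathcal D}k+c\kappa$. Another application of (3) now yields

$$|Z|\le c\sqrt{\kappa\,\mathbb E_{\mathcal D}k}+c\kappa\le\frac{1-\gamma}2\,\mathbb E_{\mathcal D}k+\frac{c\kappa}{1-\gamma}.$$

Insert this in (4), take $v=v_j$, and average over $j$. Writing $k_j$ for the corresponding function, the regret bound gives

$$\frac1T\sum_j\mathbb E_{\mathcal D}k_j\le\frac{c\kappa}{(1-\gamma)^2}.$$

Finally, $k\ge(\sqrt{\tilde w}-\sqrt{\tilde v})^2$, so $|v-w|\le2\sqrt{\tilde wk}+k$. Since $\mathbb E_{\mathcal D}\tilde w\le c$, Cauchy–Schwarz and Jensen's inequality finish the proof. ∎

### A.3 Proof of Theorem 2

We bound the two terms of (2).

For the first term, Lemma 5 and concentration give

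$$(1-\gamma)\,\mathbb E_{\mathcal D}[\bar w_t(Q_t-Q^\star)]\ge(1-\gamma)\,\mathbb E_{d_{\pi_t}}[Q_t-Q^\star]-c\sqrt\kappa.$$

At $Q=Q_t$, the second term equals $\max_{w\in\mathcal W}\mathcal L_{\mathcal D}(Q_t,w)$, because $\pi_t$ is greedy for $Q_t$. By linearity, the deviation bound extends to the convex hull of $\mathcal W$. Condition 3 therefore shows that this maximum is at least

$$\mathbb E_{d^\star_{\pi_t}}[\mathcal TQ_t-Q_t]-c\sqrt\kappa.$$

At $Q=Q^\star$, the second term is at most $\mathcal L_{\mathcal D}(Q^\star,w_t)\le c\sqrt\kappa$. Here we used $w_t\ge0$ and $Q^\star(s',\pi_t)\le V^\star(s')$.

Combining these three bounds with Lemma 1,

$$L_t(Q_t)-L_t(Q^\star)\ge(1-\gamma)^2\big(J(\pi^\star)-J(\pi_t)\big)-c\sqrt\kappa.$$

The average of the left side is at most $1/n$. Hence some $\pi_t$ has loss at most $c\sqrt\kappa/(1-\gamma)^2$.

Since $r/(1-\gamma)\in[0,1]$, Lemma 5 and concentration also give, for every $t$,

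$$\Big|\frac{\mathbb E_{\mathcal D}[\bar w_tr]}{1-\gamma}-J(\pi_t)\Big|\le\frac{c\sqrt\kappa}{1-\gamma}.$$

The selected policy therefore satisfies the claimed bound. ∎

### A.4 Proof of Proposition 4

Modify the outer loop as follows. Let $f_t\in\mathcal F$ be the least-squares fit to the targets $r+\gamma V_{Q_t}(s')$, and set

$$w_t=C\min\{1,\,n(f_t-Q_t)_+\}.$$

Replace the first term of (2) by $(1-\gamma)\mathbb E_{\mathcal D}[Q(s,\pi_t)]$. The regret bound is unchanged, and all classes used below again have $l=O(\iota)$.

The excess squared loss of $f$ over $\mathcal TQ$ has mean $\|f-\mathcal TQ\|_{2,\mu}^2$ and second moment at most four times that mean. Its sample mean is nonpositive at the least-squares fit. By (3), $\|f_t-\mathcal TQ_t\|_{2,\mu}\le c\sqrt{\iota/n}$ for all $t$.

Pointwise, $w_t(f_t-Q_t)\ge C(f_t-Q_t)_+-C/n$. Therefore

$$\mathcal L_{\mathcal D}(Q_t,w_t)\ge C\,\mathbb E_\mu(\mathcal TQ_t-Q_t)_+-cC\sqrt{\iota/n}\ge\mathbb E_{d^\star_\nu}[\mathcal TQ_t-Q_t]-cC\sqrt{\iota/n}.$$

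Also $\mathcal L_{\mathcal D}(Q^\star,w_t)\le cC\sqrt{\iota/n}$. Arguing as in Section A.3, Lemma 1 gives

$$L_t(Q_t)-L_t(Q^\star)\ge(1-\gamma)\,\mathbb E_\nu[V^\star(s)-Q^\star(s,\pi_t)]-cC\sqrt{\iota/n}.$$

The integrand is nonnegative and $\nu\ge d_{\pi_t}/C$. Apply (1) and average over $t$. ∎

## B Proof of Theorem 3

Let $\Phi_+$ and $\Phi_-$ be formulas on $M$ variables, each with $M$ clauses of at most three literals, where $M$ is large. Suppose exactly one of them, $\Phi_b$, is satisfiable. Set

$$\gamma=1-\frac1{10M},\qquad\eta=2^{-M},\qquad\beta=\frac1{32}.$$

We first build *nominal* MDPs in which a member of $\mathcal Q$ has Bellman error $O(\eta)$, and then repair them.

### B.1 Building Blocks

**Parameters** The class $\mathcal Q$ is indexed by

$$\theta=(t,u,u',y^+,y^-)\in[-1,1]^3\times[0,1]^{2M}.$$

A literal of $\Phi_\sigma$ has value $y_i^\sigma$ or $1-y_i^\sigma$. In the true parameter $\theta^\star$, we have $t=b$, the vector $y^b$ is a satisfying assignment, and $y^{-b}\equiv1/2$. Its coordinates $u,u'$ are independent uniform signs.

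**Values** There are three absorbing states $\top,\circ,\bot$, with rewards $1-\gamma$, $(1-\gamma)/2$ and $0$. Every $Q_\theta$ assigns them the values $1$, $1/2$ and $0$. All other pairs have reward $(1-\gamma)/2$ and

$$Q_\theta(s,a)=\tfrac12+\rho(s)\,p_\theta(s,a),$$

where $p_\theta$ is affine in $\theta$. Adding a constant coordinate makes the class linear.

On the checker and ladder states defined below, $\rho(s)=\gamma^{4M+3-h(s)}$, where $h(s)$ is the depth of $s$ in the construction and $h(s_0)=0$. Elsewhere $\rho=1$. Consecutive checker or ladder states thus satisfy $\rho(s)=\gamma\rho(s')$.

**Paying** An action with $p_{\theta^\star}\le0$ *pays and moves to $s'$* if it goes to $\bot$ with probability $2\rho(s)|p_{\theta^\star}(s,a)|/\gamma$, and to $s'$ otherwise. Its Bellman equation at $\theta^\star$ holds exactly when $s'$ has value $1/2$.

**Logging** A pair is *logged* if it lies in the support of $\mu$. Pairs are logged unless stated otherwise.

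**The Trap** This state has unlogged actions $a=\pm1$, with $p_\theta=\beta(au'-1)$. Each pays and moves to $\circ$. Its optimal value is $1/2$, but an action independent of $u'$ obtains $1/2-\beta$ on average.

**Clouds** A cloud is a set of $2^{M+1}$ states with one action and $p_\theta=0$. It is secretly and uniformly split into equal *front* and *back* halves. Every transition into a cloud lands uniformly in its front.

- In an *honest* cloud, all states move to $\circ$, and only the front is logged.
- In a *rigged* cloud, the front moves to the trap, the back moves to $\circ$, and only the back is logged.

A *cell* is a cloud or a single state outside the clouds. Features reveal the cell, but not the half.

**Checkers** A checker is specified by $M$ clauses and an affine function $\alpha(\theta)\in[0,1]$. For each clause $j$ it has states $x_j$ and $z_j$. Below, $\ell$ ranges over the literals of clause $j$ and also denotes the literal's value.

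| State | Action | $p_\theta$ | Transition |
|---|---|---|---|
| $x_j$ | $\ell$ | $\beta(\alpha-1)+\eta(\ell-3/5)$ | moves to $x_{j+1}$ |
| $x_j$ | quit | $\beta(\alpha-1)$ | moves to $z_j$ |
| $z_j$ | stop | $-\beta$ | pays and moves to $\circ$ |
| $z_j$ | $\ell$ (unlogged) | $\beta(2\alpha+3\ell-5)$ | pays and moves to the trap |

The end $x_{M+1}$ is specified later. Checkers have two properties.

**(P1)** A greedy policy passes $x_j$ only through a literal of value at least $3/5$. If it quits, every literal has value at most $3/5$. The literal actions at $z_j$ then have $p_\theta\le-6\beta/5$, so it stops.

**(P2)** Suppose either $\alpha=0$, or $\alpha=1$ and every clause has a literal of value $1$. Then $\max_ap_\theta(z_j,a)=\beta(\alpha-1)$. Every action at $x_j$ has $p_\theta$ within $\eta$ of this number.

### B.2 The Two Families

In both families, $s_0$ has actions $\sigma=\pm1$ with $p_\theta=\eta\sigma t$. A greedy policy chooses side $\sigma$ only if $\sigma t\ge0$.

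**Family (a)** Action $\sigma$ enters a checker for $\Phi_\sigma$ with $\alpha\equiv1$. Each clause receives an additional literal of value $(1-\sigma t)/2$. The end $x_{M+1}$ is a cloud, honest if $\sigma=b$ and rigged otherwise.

**Family (b)** Action $\sigma$ enters an *entry cloud*, both halves of which are logged.

- If $\sigma=b$, the front moves to $\circ$ and the back moves to a state $g_0$ on that side.
- If $\sigma=-b$, the front moves to $g_0$ and the back moves to $\circ$.

The state $g_0$ has one action, with $p_\theta=0$, leading to a ladder $g_1,\dots,g_{3M}$. Set

$$\alpha=\frac{1+\sigma t}2,\qquad\beta_j=\beta\,(3/4)^{3M+1-j},$$

so that $\beta_1\le\eta$ and $\beta_{3M+1}=\beta$. Each $g_j$, $1\le j\le3M$, has two actions:

- *down* has $p_\theta=\beta_{j+1}(\alpha-1)$ and moves to $g_{j+1}$;
- *exit* has $p_\theta=-\beta_j$, and pays and moves to the *fork*.

Here $g_{3M+1}$ is the first state of a checker for $\Phi_\sigma$ with this $\alpha$. Its end $x_{M+1}$ has one unlogged action, with $p_\theta=\beta(\alpha-1)$, which pays and moves to the trap.

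The fork is shared by both sides. It has actions $a=\pm1$ with $p_\theta=\eta au$, each leading to its own cloud. That cloud is honest if $a$ equals the true $u$, and rigged otherwise.

**Data** In both families, $\mu$ gives mass $1/6$ to each absorbing state. It divides the remaining mass equally among the $O(M)$ other logged cell-action pairs. Within a cell it is uniform on the logged states.

### B.3 Verifying the Assumptions

**Realizability** At $\theta^\star$, property (P2) applies to every checker. In (a), side $b$ uses the satisfying assignment, and side $-b$ uses the additional literal. In (b), side $b$ has $\alpha=1$ and a satisfying assignment, while side $-b$ has $\alpha=0$.

For $\alpha\in\{0,1\}$, the ladder satisfies $\max_ap_{\theta^\star}(g_j,a)=\beta_j(\alpha-1)$, which agrees with the preceding *down* action. At $g_1$ this number has magnitude at most $\eta$. The maximum of $p_{\theta^\star}$ is $\eta$ at the fork and zero at the trap and the clouds.

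It follows that $Q_{\theta^\star}$ has nominal Bellman error $O(\eta)$ everywhere, and zero error in the clouds and absorbing states.

At a non-absorbing pair, the Bellman equation requires an expected next value of $1/2+\rho p_{\theta^\star}/\gamma$, which lies in $[1/4,3/4]$. Mixing the nominal transition with $O(\eta)$ mass on $\top$ or $\bot$ attains this value exactly. These repairs define the actual MDP. In it, $Q^\star=Q_{\theta^\star}$ and $J(\pi^\star)=1/2+\eta$.

**Backups** Let $\mathcal F$ contain all $[0,1]$-valued functions of the cell and the action. Only clouds need checking. Every logged cloud state moves to $\circ$ or to a state $g_0$, and every $Q_\theta$ gives both the value $1/2$. Hence $\mathcal TQ_\theta\in\mathcal F$.

**Coverage in (a)** By (P1), greedy policies take only logged actions inside checkers. On the side that a greedy policy chooses, the additional literal has value at most $1/2$ and cannot be used to pass. If the policy reaches the end, rounding $y^\sigma$ therefore satisfies $\Phi_\sigma$. So no greedy policy reaches the rigged cloud.

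**Coverage in (b)** On side $b$, every policy moves from the entry cloud to $\circ$.

A greedy policy that chooses side $-b$ has $\alpha\ge1/2$ there. Since $-\beta_{j+1}/2>-\beta_j$, it always plays *down*. By (P1) and unsatisfiability, it then quits and stops before the end of the checker.

Now start $\pi^\star$ from any state visited in this way.

- At $s_0$, it chooses side $b$.
- On the ladder of side $-b$, it has $\alpha=0$. It exits and chooses the honest cloud at the fork.
- In the checker of side $-b$, all its literals have value $1/2$. It quits at $x_j$ and stops at $z_j$.

Thus both $d_\pi$ and $d_\pi^\star$ are supported on logged pairs.

**The Constant** Each non-absorbing cell is visited at most once. Its occupancy from any starting distribution is therefore at most $1-\gamma=1/(10M)$. Within a cloud, the occupancies above are uniform on the front. Repairs lead only to absorbing states, which have constant mass under $\mu$. All the required weights are thus bounded by an absolute constant $C_0$.

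In (a), each $w_\pi$ is constant on the logged states of each cell-action pair. We take $\mathcal W$ to be all $[0,C_0]$-valued functions of the cell and the action.

The state space, rewards and function classes are computable from $(\Phi_+,\Phi_-)$ alone.

### B.4 The Reduction

Consider the experiment that draws $u,u'$ and the hidden halves, samples $n=\mathrm{poly}(M)$ transitions, runs the learner, and executes its policy once.

**An Ideal Experiment** Generate each cloud by a uniform bijection from $\{\text{front},\text{back}\}\times[2^M]$ to its state labels. The experiment contains $O(n)$ visits to clouds, each with an independent uniform index in $[2^M]$.

If these indices are distinct, the observed labels are uniform distinct labels, independent of the halves visited. Repeated indices have probability $O(n^22^{-M})$. A repair transition occurs with probability $O((n+M)\eta)$.

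The experiment is therefore within total variation $o(1)$ of an ideal one, in which transitions are nominal and every cloud visit displays an independent uniform label.

**Simulating the Data** In the ideal experiment, the law of the dataset depends only on the two formulas:

- honest and rigged clouds both show transitions to $\circ$;
- each entry cloud shows $\circ$ and $g_0$ with equal probability;
- the logged paying actions, *stop* and *exit*, have payments independent of $\theta^\star$.

This law can be sampled in polynomial time, up to negligible error, without knowing $b$.

**The Loss Reveals $b$** In the ideal experiment $\top$ is unreachable from $s_0$, so no reward exceeds $(1-\gamma)/2$. An episode on side $-b$ must, within $5M$ steps, reach $\bot$, play *stop*, reach the trap, or reach the fork. Note that $\gamma^{5M}\ge1/2$.

Reaching $\bot$ or playing *stop* lowers the expected return below $1/2$ by at least $\beta/2$. At the trap, the data and the history are independent of $u'$, so the expected cost is again at least $\beta/2$. At the fork, they are independent of $u$, so the policy proceeds to the trap with probability $1/2$.

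In the actual experiment, therefore,

$$\mathbb E\big[J(\pi^\star)-J(\hat\pi)\big]\ge\frac\beta4\,\Pr\nolimits_{\text{ideal}}[\text{the first action is }-b]-o(1).$$

Since $\beta/4=1/128$, a learner with expected loss at most $1/500$ on every instance chooses $b$ with probability at least $2/3$, for large $M$, when run on simulated data. Repetition makes the error probability exponentially small.

**Solving 3-SAT** We finish with the self-reduction of Selman [1979]. Given a formula, fix its variables one at a time. At each step, let $\Phi_\pm$ be the two restrictions, padded to the required size, and keep the one selected by the procedure above. Each run is cut off at its polynomial time bound.

If exactly one restriction is satisfiable, the procedure selects it with high probability. If both are satisfiable, either answer is acceptable. A satisfiable input thus yields a satisfying assignment with high probability, and we verify the assignment before accepting. Hence 3-SAT is in RP. ∎
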